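# A Curvature Dichotomy for Geometric Hitting Set Problems in $\mathbb R^3$

Claude

*Autonomous unpublished manuscript*

**Abstract** Mustafa and Ray showed that local search is a PTAS for hitting half-spaces in $\mathbb R^3$, by verifying a planarity property called the locality condition. We ask how the bounding planes may be bent without losing this property. We answer the question for smooth three-parameter families of surfaces that are closed under vertical translation and satisfy standard non-degeneracy and domain convexity assumptions. The answer is given by the Ma–Trudinger–Wang curvature of optimal transport. If it has the right sign everywhere, then the locality condition holds, local search is a PTAS, and there are $\epsilon$-nets of size $O(1/\epsilon)$. If it has the wrong sign anywhere, then local search can be arbitrarily bad, the problem is APX-hard, and $\epsilon$-nets can require $\Omega(\frac1\epsilon\log\frac1\epsilon)$ points. This classifies the translates of every convex set in $\mathbb R^3$ with a smooth, positively curved boundary. Infinitely many such sets, among them the hyperboloid, admit a PTAS, while all bounded ones are hard.

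**Keywords** Hitting sets · Local search · Epsilon nets · Planar supports · Ma–Trudinger–Wang condition

## 1 Introduction

A *range space* $(P,\mathcal D)$ consists of a finite set $P$ of points and a family $\mathcal D$ of subsets of $P$, the ranges. The hitting set problem asks for the fewest points meeting every range, and the set cover problem for the fewest ranges containing every point. An *$\epsilon$-net* is a subset of $P$ meeting every range of size at least $\epsilon|P|$. The *$k$-level local search* maintains a hitting set and, as long as possible, replaces at most $k$ of its points by fewer points.

A range space satisfies the *locality condition* if any two disjoint sets $R,B\subseteq P$ are the sides of a planar bipartite graph that has an edge inside every range meeting both $R$ and $B$. Mustafa and Ray [14, Sect. 2] proved that under this condition $O(\epsilon^{-2})$-level local search is a $(1+\epsilon)$-approximation; Chan and Har-Peled [6] found a similar analysis for independent sets. The condition is usually derived from a *planar support*, which is a planar graph on $P$ in which every non-empty range induces a connected subgraph. It suffices to take a planar support of the restriction to $R\cup B$ and keep the edges between $R$ and $B$.

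The examples in [14] are $r$-admissible regions in the plane and, after one point has been put into the solution, half-spaces in $\mathbb R^3$. The planar example has since been extended to non-piercing regions [17], to regions with bounded piercing degree [2], to surfaces [18] and to balls in planar graphs [3]. In space the picture is less clear. Half-spaces [13] and translates of a polytope [10] have $\epsilon$-nets of size $O(1/\epsilon)$. On the other hand, Chan and Grant [5] proved APX-hardness for unit balls in $\mathbb R^3$, and Pach and Tardos [15] showed that half-spaces in $\mathbb R^4$ need $\epsilon$-nets of size $\Omega(\frac1\epsilon\log\frac1\epsilon)$.

The map $(y,t)\mapsto(y,t+|y|^2)$ turns upper half-spaces into the translates of a solid paraboloid. So translates of a paraboloid are easy to hit, while translates of a ball are hard, although the two surfaces agree to third order at the apex. What separates them, and is the paraboloid an isolated case? We are not aware that this has been asked before.

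### 1.1 Our Contributions

**Curved Half-Spaces** Let $X,Y\subseteq\mathbb R^2$ be open. A *cost* is a continuous function $c:X\times Y\to(-\infty,\infty]$ that is $C^\infty$ where it is finite. It defines the family $\mathcal H_c$ of regions
$$H(x,s)=\{(y,t)\in Y\times\mathbb R:\ c(x,y)\le s+t\},\qquad x\in X,\ s\in\mathbb R .$$
A bilinear cost gives upper half-spaces. The cost $f(y-x)$ gives the translates of the epigraph of $f$. Set cover for $c$ is hitting set for the *transposed* cost $c^T(y,x)=c(x,y)$.

Call $c$ *admissible* if, for every $x$, the map $y\mapsto\nabla_xc(x,y)$ is a diffeomorphism from $\{y:c(x,y)<\infty\}$ onto a non-empty convex set, and the same holds for $c^T$.

Wherever the mixed Hessian $D^2_{xy}c$ is invertible, $w=\nabla_xc(x,y)$ is a local coordinate for $y$. Write $A_x(w)$ for the matrix $D^2_{xx}c(x,y)$ as a function of $w$. Such a pair $(x,y)$ is *defective* if
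$$\frac{d^2}{d\tau^2}\Big|_{\tau=0}\ \xi^TA_x(w+\tau\eta)\,\xi>0\qquad\text{for some }\xi\perp\eta. \tag{1}$$
So an admissible cost has no defective pair exactly when every function $w\mapsto\xi^TA_x(w)\xi$ is concave on segments perpendicular to $\xi$. This is the weak Ma–Trudinger–Wang condition [12, 22].

**Theorem 1.1** *Consider the range spaces that $\mathcal H_c$ induces on finite point sets.*

**(A)** *If $c$ is admissible and has no defective pair, they all have planar supports and satisfy the locality condition. Moreover, $O(\epsilon^{-2})$-level local search is a $(1+\epsilon)$-approximation for hitting set and for set cover, and there are $\epsilon$-nets of size $O(1/\epsilon)$.*

**(B)** *If $c$ has a defective pair, the locality condition fails for some of them. Moreover, $k$-level local search has unbounded approximation ratio for every $k$, hitting set and set cover are APX-hard, and $\epsilon$-nets can require $\Omega(\frac1\epsilon\log\frac1\epsilon)$ points.*

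For admissible costs this is a dichotomy. Since a smooth function need not be computable, instances are given by their incidences, which is all that local search uses. A remark in Sect. 3 treats input by coordinates.

**Translates of a Convex Set** For convex sets no admissibility assumption is needed.

**Theorem 1.2** *Let $K\subset\mathbb R^3$ be a closed convex set whose boundary is a $C^\infty$ surface of positive Gaussian curvature. The translates of $K$ satisfy either all the conclusions of (A) or all those of (B).*

1. *An unbounded $K$ is, after a rotation, the epigraph of a function $f$. Then (A) holds if and only if, for every $\xi$, the quantity $\xi^TD^2f\,\xi$, as a function of $\nabla f$, is concave on segments perpendicular to $\xi$.*
2. *If $K$ does not contain two non-parallel rays, then (A) holds if and only if $K$ is a solid paraboloid. In particular, (B) holds for every bounded $K$.*
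3. *(A) holds for the hyperboloid $f(x)=\sqrt{1+|x|^2}$, and for an infinite-dimensional family of other functions $f$.*

We will see that the hyperboloid is not the half-space case in disguise. The criterion also locates thresholds in problems that mention no curvature.

**Corollary 1.3** (i) *Let $X,Y$ be open half-planes in $\mathbb R^3$ forming a wedge of angle $0<\omega<\pi$. Given balls centred on $X$ and balls centred on $Y$, we want the fewest balls of the second kind that together intersect all balls of the first kind. Local search is a PTAS if $\omega\le\pi/2$, and the problem is APX-hard if $\omega>\pi/2$.*

(ii) *In the plane, let a transmitter at $y$ with parameter $a>0$ serve a receiver at $x$ with parameter $b>0$ if $|x-y|^\gamma\le a^\gamma+b^\gamma$. Serving all receivers with the fewest of the given transmitters is APX-hard for every $\gamma>0$ other than $1$ and $2$. It is also APX-hard under the rule $|x-y|\le ab$.*

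The two exceptional exponents have a PTAS, by [17] and [14] respectively.

**Earlier Work on the Curvature** Ma, Trudinger and Wang [12] introduced their condition to prove regularity of optimal transport maps. Loeper [11] showed that the weak form is necessary for regularity, and found its geometric meaning, our Lemma 2.1; see also [8, 21]. The resulting convexity of weighted Voronoi cells was used algorithmically by Kitagawa, Mérigot and Thibert [9]. For particular costs from optics, de Castro, Mérigot and Thibert [4] found both linear and quadratic diagrams. The curvatures of the hyperboloid and of power costs are classical [12, 22]. Shelley and Tartakovsky [20] rescale a convex surface at a point of positive curvature in their study of unions of translates and homothets.

Our work lies in the two passages from this curvature to range spaces. The first builds a planar support that includes the points whose Voronoi cells are empty. The second shows that a single defective pair contains a universal hard family.

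**Organization** Sections 2 and 3 prove parts (A) and (B) of Theorem 1.1. Section 4 proves Theorem 1.2 and Corollary 1.3.

## 2 A $(1+\epsilon)$-approximation Scheme for Curved Half-Spaces

In this section $c$ is admissible and has no defective pair. We begin with Loeper's maximum principle. Because our costs may be infinite, we include a proof, along the lines of [8, 21].

**Lemma 2.1** *For $y_0,y_1\in Y$ and $a\in\mathbb R$, the set $\{x: c(x,y_0)<\infty,\ c(x,y_1)>c(x,y_0)+a\}$ is convex in the coordinate $z=\nabla_yc(x,y_0)$.*

*Proof* Let $x(\theta)$ be a curve along which $z$ traverses a segment at constant speed, and put $h(\theta)=c(x(\theta),y_1)-c(x(\theta),y_0)$. Suppose that $h>a$ at both ends and $h\le a$ somewhere. Then there is a compact interval on which $h$ is finite, and in which $h'$ is negative at one point and positive at a later one.

On this interval set $\xi=x'\neq0$, $w_i=\nabla_xc(x(\theta),y_i)$, $\eta=w_1-w_0$ and $\varphi(w)=\xi^TA_{x(\theta)}(w)\xi$. Then
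$$h'=\xi\cdot\eta,\qquad h''=\varphi(w_1)-\varphi(w_0)+x''\cdot\eta .$$
Let $M=D^2_{xy}c(x(\theta),y_0)$. The equation $z''=0$ says that $c_{xxy}[\xi,\xi,e]+x''\cdot Me=0$ for every vector $e$. Since $dw=M\,dy$, it follows that $x''\cdot\eta=-D\varphi(w_0)\eta$. By admissibility $\varphi$ is defined on the segment $w_0w_1$, so
$$h''=\int_0^1(1-\tau)\,D^2\varphi(w_0+\tau\eta)[\eta,\eta]\,d\tau .$$
Write $\eta=\eta_\perp+h'\xi/|\xi|^2$, where $\eta_\perp\perp\xi$. We have $D^2\varphi[\eta_\perp,\eta_\perp]\le0$, and by compactness the other terms are uniformly $O(|h'|)$. Hence $h''\le C|h'|$. By Gronwall's inequality $h'$ cannot pass from zero to a positive value, a contradiction. $\square$

**Theorem 2.2** *For every finite $P\subset Y\times\mathbb R$, the range space induced by $\mathcal H_c$ on $P$ has a planar support.*

For $p=(y_p,t_p)$ put $g_p(x)=c(x,y_p)-t_p$, so that $p\in H(x,s)$ if and only if $g_p(x)\le s$. The adjacency graph of the lower envelope of the $g_p$ is planar, but it ignores the functions hidden above the envelope. For half-spaces, Mustafa and Ray deal with hidden points using convex hulls and Radon partitions. We instead raise the visible functions until the hidden ones emerge, and do so without losing an edge.

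**General Position** Fix one region $H(x,s)$ for each non-empty range, and let $X_0$ be the finite set of their parameters $x$. After increasing each $s$ slightly, small perturbations of $P$ do not change the points that these regions contain.

First perturb the $y_p$ so that they are distinct. By admissibility, $\nabla g_p\ne\nabla g_q$ wherever both functions are finite, so the finite level sets of $g_p-g_q$ are smooth curves. Let $\Sigma$ be the set of $x$ at which some three of the functions are finite and have collinear gradients. For fixed $x$, the choices of $(y_p)_{p\in P}$ with $x\in\Sigma$ form a null set. By Fubini's theorem we may therefore assume that $\Sigma$ is a null set.

Next perturb the $t_p$. Almost every choice has the following properties, simultaneously for all $\lambda\in\mathbb Q^P$, where $h_p=g_p+\lambda_p$.

- (G1) At each point of $X_0$, the finite values $g_p$ are distinct.
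- (G2) Only countably many $x$ are *triple points*, at which three of the $h_p$ have the same finite value.
- (G3) Each curve $\{h_p=h_q<\infty\}$ meets $\Sigma$ in a set of length zero.

Here (G2) is Sard's theorem for the maps $(h_p-h_q,h_p-h_r)$, and (G3) is Fubini's theorem in local coordinates, one of which is $h_p-h_q$.

**The Diagram** Fix $\lambda\in\mathbb Q^P$. The *cell* $V_p$ is the set on which $h_p$ is finite and smaller than all the other functions. It is open, and by Lemma 2.1 it is convex in the coordinate $\nabla_yc(x,y_p)$, hence connected. Call $p$ *visible* if $V_p\ne\emptyset$.

An *edge point* for $pq$ is a point at which $h_p=h_q$ is finite and smaller than all the other functions. Let $G(\lambda)$ be the graph on $P$ whose edges are the pairs that have an edge point. Near such a point a smooth curve has $V_p$ on one side and $V_q$ on the other. As the cells are disjoint, open and connected, $G(\lambda)$ is planar.

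**Claim 2.3** *Let $p$ be visible, and let $h_r(x)<h_p(x)<\infty$ for some $r$. Then $p$ has a neighbour $q$ in $G(\lambda)$ with $h_q(x)\le h_p(x)$.*

*Proof* Work in the coordinate $\nabla_yc(\cdot,y_p)$, in which the domain of $h_p$ is convex. By (G2) there is a segment from a point of $V_p$ to $x$ with no triple point, except possibly $x$. Since $x$ is not in the closure of $V_p$, the segment leaves $V_p$ before $x$, at an edge point for some pair $pq$. At that point it also leaves the convex set $\{h_p<h_q\}$, so $x$ is not in this set. $\square$

**Claim 2.4** *Suppose that every point of $X_0$ lies in a cell, and that the set $Q$ of visible points is not all of $P$. Then one can add a common positive rational number to all $\lambda_q$, $q\in Q$, so that the following hold. Every point of $Q$ stays visible, every edge of $G(\lambda)$ survives, every point of $X_0$ stays in its cell, and a new point becomes visible.*

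*Proof* Let the finite set $T$ consist of $X_0$, a point of each non-empty cell, and an edge point outside $\Sigma$ for each edge. The last choice is possible by (G3). Put $m=\min_{q\in Q}h_q$. At each point of $T$, the minimum of all the functions is finite and is attained only by one or two members of $Q$. Thus
$$\Delta=\min\{h_p(x)-m(x):\ p\notin Q,\ x\in T\}\in(0,\infty].$$

We show that there are $p\notin Q$ and $x^*\in X$ with $h_p(x^*)<\infty$ and $h_p(x^*)-m(x^*)<\Delta$. This is clear if $\Delta=\infty$. Otherwise let $p$ and $x$ attain $\Delta$. Near $x$, the function $h_p-m$ is either a single difference $h_p-h_q$ or a maximum of two differences $h_p-h_q$ and $h_p-h_r$. In the first case its gradient is non-zero. In the second, $x\notin\Sigma$, so the two gradients are linearly independent. In both cases $h_p-m$ decreases in some direction, which gives $x^*$.

Raise the functions of $Q$ by a positive rational $\Delta'$ with $h_p(x^*)-m(x^*)<\Delta'<\Delta$. The minimizers at the points of $T$ do not change, which gives the first three assertions. Near $x^*$ the minimum is now attained only outside $Q$, and off finitely many curves it is attained uniquely. So a new cell has appeared. $\square$

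*Proof of Theorem 2.2* Start with $\lambda=0$. By (G1), each $x\in X_0$ lies in the cell of the point $p_x$ that minimizes $g_p(x)$. Apply Claim 2.4 until all points are visible. The final graph $G$ is planar and contains all the earlier graphs.

Let $H(x,s)$ be one of the fixed regions, and let $p\ne p_x$ be a point in it. Consider the first stage at which $p$ is visible. At that stage $h_p=g_p$, because only visible functions have been raised, and $x$ still lies in the cell of $p_x$. By Claim 2.3, $p$ has a neighbour $q$ with
$$g_q(x)\le h_q(x)\le h_p(x)=g_p(x).$$
By (G1), $g_q(x)<g_p(x)$, and so $q\in H(x,s)$. Repeating this step leads from $p$ to $p_x$ inside the range. $\square$

*Proof of Theorem 1.1(A)* Theorem 2.2, applied to every $R\cup B$, gives the locality condition. The theorem of [14] then gives the approximation guarantee.

The cost $c^T$ is admissible. It has no defective pair, for otherwise Proposition 3.1 below (whose proof does not use this section) would give a range space of $\mathcal H_c$ whose ranges are the edges of $K_{3,3}$. So Theorem 2.2 also applies to $c^T$, which settles set cover.

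For $\epsilon$-nets we use the argument of Pyrga and Ray [16]. Let $n=|P|$, and consider the ranges with sizes in $[\epsilon n,2\epsilon n)$. Choose a maximal family $\mathcal I$ of them whose pairwise intersections have size at most $\epsilon n/6$. Theorem 2.2 for $c^T$ gives a planar graph on $\mathcal I$ in which the members containing any given point induce a connected subgraph. A point that lies in $j$ members therefore lies in both ends of at least $j-1$ edges. Summing over the points gives
$$|\mathcal I|\epsilon n-n\le3|\mathcal I|\cdot\epsilon n/6,$$
so $|\mathcal I|\le2/\epsilon$.

By maximality, each range under consideration contains more than $1/12$ of some member of $\mathcal I$. The VC-dimension is at most $4$, since a shattered set of five points would force $K_5$ into its support. By [7], each member of $\mathcal I$ therefore has a $(1/12)$-net of constant size. The union of these nets has size $O(1/\epsilon)$ and meets all the ranges considered. Repeat with $2\epsilon,4\epsilon,\dots$ and sum the geometric series. $\square$

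## 3 Lower Bounds from One Defective Pair

Let $U\subset\mathbb R$ and $L$ be finite sets. A *laminar system* is an incidence structure of the following kind. Its ranges are some of the pairs $(u,l)\in U\times L$. Each point is specified by a bounded open interval $I$ with endpoints outside $U$ and a non-empty set $J\subseteq L$. It lies in the range $(u,l)$ when $u\in I$ and $l\in J$. Any two of the sets $J$ must be nested or disjoint.

**Proposition 3.1** *If $c$ or $c^T$ has a defective pair, then every laminar system is realized by points and regions of $\mathcal H_c$.*

We first realize these systems in one polynomial model, and then find the model near any defective pair. In the *model*, a point is a triple $(v,b,t)$, a range is a triple $(u,a,s)$, and
$$F=t+s-bu-av-u^2v^2 .$$
A realization must have $F>0$ on incident pairs and $F<0$ on all others. The model is symmetric in points and ranges. It is convenient to write $F=\psi_p(u_D)+\ell_D(v_p)$. Here $\psi_p$ is any polynomial of degree at most two whose coefficient of $u^2$ is $-v_p^2$, and $\ell_D$ is any affine function.

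**Lemma 3.2** *Every laminar system is realized in the model, with $u_D=u$ for each range $D=(u,l)$.*

*Proof* We use induction on $|L|$ plus the number of points. The case without points is trivial.

Suppose that some point has $J=L$, and let its interval be $(\alpha,\beta)$. Realize the system without this point. Then give the point $v=V$ and $\psi(u)=V^2(u-\alpha)(\beta-u)$. Since each $\ell_D(V)$ is $O(V)$, all signs are correct for large $V$.

Otherwise let $J$ be maximal among the sets used. The system is the disjoint union of a system on $J$ and a system on $L\setminus J$, and we realize the two separately. For any real $e$, the substitution
$$v_p\to v_p+e,\qquad \psi_p(u)\to\psi_p(u)-(2ev_p+e^2)u^2,\qquad \ell_D(v)\to\ell_D(v-e)+(2ev-e^2)u_D^2$$
preserves $F$ and the required form of $\psi_p$. So we may assume that $v_p<0$ in the first system and $v_p>0$ in the second.

In the second system, now subtract $Nv_p$ from each $\psi_p$ and add $Nv$ to each $\ell_D(v)$. Within either system $F$ is unchanged. For a point $p$ and a range from different systems, $F$ decreases by $N|v_p|$. For large $N$ all these values are negative. $\square$

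**Lemma 3.3** *Let $(x_0,y_0)$ be a defective pair of $c$, and let $s_0+t_0=c(x_0,y_0)$. Every finite incidence structure realized in the model is realized in $\mathcal H_c$, with all points arbitrarily close to $(y_0,t_0)$ and all parameters $(x,s)$ arbitrarily close to $(x_0,s_0)$.*

*Proof* Let $M=D^2_{xy}c(x_0,y_0)$. Use the local coordinates
$$z=M^{-T}\big(\nabla_yc(x,y_0)-\nabla_yc(x_0,y_0)\big),\qquad w=\nabla_xc(x_0,y)-\nabla_xc(x_0,y_0).$$
At the base point, $\partial z/\partial x$ is the identity and $\partial w/\partial y=M$. Put
$$\tilde c(z,w)=c(x,y)-c(x,y_0)-c(x_0,y)+c(x_0,y_0).$$
Then $\tilde c(z,0)=\tilde c(0,w)=0$, $\nabla_w\tilde c(z,0)=z$ and $\nabla_z\tilde c(0,w)=w$. So the Taylor series of $\tilde c-z\cdot w$ has no term of degree less than two in $z$, and none of degree less than two in $w$. Hence
$$\tilde c(z,w)=z\cdot w+E(z,w)+O\big((|z|+|w|)^5\big), \tag{2}$$
where $E$ is homogeneous of degree two in each of $z$ and $w$.

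Take orthonormal $\xi,\eta$ satisfying (1). By the chain rule, the second derivative of $\tilde c(u\xi,w)$ at $u=0$ differs from $\xi^TD^2_{xx}c(x_0,y)\xi$ by an affine function of $w$. Therefore $E(u\xi,v\eta)=\kappa u^2v^2$, where $4\kappa>0$ is the left side of (1).

For small $\delta>0$, send the model range $(u,a,s)$ and the model point $(v,b,t)$ to the region $H(x,\hat s)$ and the point $(y,\hat t)$ given by
$$z=\delta u\,\xi+\kappa\delta^3a\,\eta,\qquad \hat s=c(x,y_0)-t_0+\kappa\delta^4s,$$
$$w=\kappa\delta^3b\,\xi+\delta v\,\eta,\qquad \hat t=c(x_0,y)-s_0+\kappa\delta^4t.$$
By (2),
$$\hat s+\hat t-c(x,y)=\kappa\delta^4(s+t)-\tilde c(z,w)=\kappa\delta^4\big(F+O(\delta)\big).$$
For small $\delta$ this has the sign of $F$ on each of the finitely many pairs. The inequalities are strict, so coinciding points can be separated. $\square$

The two lemmas prove Proposition 3.1 when $c$ has a defective pair. If $c^T$ has one, apply Lemma 3.3 to $c^T$ and use the symmetry of the model. Note that Lemma 3.3 uses $c$ only near $(x_0,y_0)$.

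*Proof of Theorem 1.1(B)* Proposition 3.1 applies to both $c$ and $c^T$. It is therefore enough to give laminar systems that are bad for hitting set and for $\epsilon$-nets.

**Local Search** Let $|U|=k$ and $|L|=n$, and use all the ranges. Take one point for each column $\{u\}\times L$ and one for each row $U\times\{l\}$. The ranges are the edges of $K_{k,n}$, so the locality condition fails when $k,n\ge3$. Removing any row from the set of all rows requires adding all $k$ columns. Hence the $n$ rows are locally optimal at level $k$, although $k$ points suffice.

**APX-Hardness** As in [5], we subdivide a cubic graph $\Gamma$. Let its vertices be $1,\dots,n$, and let $L$ be its edge set. For an edge $e=\{i,j\}$ with $i<j$, put $u_e=i+\frac12$ and take the ranges $(i,e)$, $(u_e,e)$ and $(j,e)$. Each vertex $i$ gives a point with $I=(i-\frac14,i+\frac14)$ and $J=L$. Each edge $e$ gives two points with $J=\{e\}$, whose intervals are $(0,u_e+\frac14)$ and $(u_e-\frac14,n+1)$.

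The ranges are the edges of the graph obtained from $\Gamma$ by subdividing every edge twice. The optimum is $\tau+|L|$, where $\tau$ is the vertex cover number of $\Gamma$, and a hitting set of size $h$ yields a vertex cover of $\Gamma$ of size at most $h-|L|$. Since $|L|\le3\tau$, a $(1+\epsilon)$-approximation gives a $(1+4\epsilon)$-approximation for vertex cover in cubic graphs. That problem is APX-hard [1].

**$\epsilon$-nets** We use a version of the dyadic rectangles of Pach and Tardos [15], and of their argument. The points are the $n=d2^{d-1}$ edges of the cube $\{0,1\}^d$. The ranges are the pairs $(\alpha,\beta)$ of vertices of the cube. Consider an edge in direction $i$, and let $\sigma$ be its end with $\sigma_i=0$. This edge lies in $(\alpha,\beta)$ if $\alpha$ agrees with $\sigma$ in coordinates $1,\dots,i$ and $\beta$ agrees with $\sigma$ in coordinates $i,\dots,d$. Ordering the $\alpha$ lexicographically shows that this is a laminar system.

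Let $S$ be a set of at most $n/2$ edges. Choose $\alpha$ uniformly at random and put $\sigma^d=\alpha$. For $i=d,\dots,1$, obtain $\sigma^{i-1}$ from $\sigma^i$ by crossing the edge in direction $i$ at $\sigma^i$ if that edge is in $S$, and by staying in place otherwise. Put $\beta=\sigma^0$. Each step is a permutation of the cube, so each $\sigma^i$ is uniformly distributed.

We have $\sigma^i=(\alpha_1,\dots,\alpha_i,\beta_{i+1},\dots,\beta_d)$. So the only edge in direction $i$ that can lie in $(\alpha,\beta)$ is the one at $\sigma^i$, and it does so exactly when $\alpha_i=\beta_i=0$. This happens if and only if the edge is not in $S$ and $\sigma^i$ is its lower end. The range therefore avoids $S$, and its expected size is $(n-|S|)/2^d\ge d/4$.

Given $\epsilon\le1/4$, let $d$ be maximal with $\epsilon\le2^{-d-1}$. Then $\epsilon n\le d/4$, so $S$ is not an $\epsilon$-net. Every $\epsilon$-net thus has more than $d2^{d-2}\ge(\log_2\frac1\epsilon-2)/(16\epsilon)$ points. $\square$

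*Remark* The APX-hard instance has a model realization with polynomially bounded numbers. Number the edges $1,\dots,m$, and put $N=4n+2$ and $V=32m(N+n^2)$. Give the range $(u,e)$ the function $\ell(v)=(N+u^2)(2ev-e^2)$. Give the two points of edge $e$ the data $v=e$ and $\psi(u)=1\pm4(u-u_e)-e^2(N+u^2)$. Give vertex $i$ the data $v=V$ and $\psi(u)=V^2(\frac18-(u-i)^2)$. All signs are correct and $|F|\ge1$. In Lemma 3.3 we may then take $\delta$ inverse polynomial and round all coordinates to $O(\log n)$ bits. So if $c$ and its derivatives can be evaluated in polynomial time, the hardness persists for input given by rational coordinates.

## 4 Convex Sets and Balls

*Proof of Theorem 1.2* If $K$ is unbounded, rotate it so that it contains an upward vertical ray. Its boundary contains no segment, so no supporting plane is vertical. Hence $K$ is the epigraph of a smooth function $f$ with positive definite Hessian on an open convex set $\Omega$, and $f\to\infty$ at $\partial\Omega$. Put $f=\infty$ outside $\Omega$.

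The gradient of such a function is a diffeomorphism from $\Omega$ onto an open convex set [19, Theorems 26.1 and 26.5]. So $c(x,y)=f(y-x)$ is an admissible cost, with $H(x,s)=K+(x,-s)$. The matrix $A_x(w)$ is $D^2f$ at the point where $\nabla f=-w$. Theorem 1.1 now gives the dichotomy for unbounded $K$, and part 1.

For part 2, let $f:\Omega\to\mathbb R$ be as above if $K$ is unbounded, and let it describe the lower boundary of $K$ over the interior of its projection if $K$ is bounded. All rays in $K$ point vertically upward, so every function $t-w\cdot y$ attains its minimum on $K$. Thus $\nabla f$ maps $\Omega$ onto $\mathbb R^2$.

Suppose that $f(y-x)$ has no defective pair. Then $\xi^TD^2f\,\xi$, as a function of $\nabla f$, is positive and concave on every full line perpendicular to $\xi$. It is therefore constant on each such line. Differentiating, we find that $D^3f[\xi,\xi,e]=0$ whenever $\xi^TD^2f\,e=0$. At each point of $\Omega$, the cubic form $D^3f[\xi,\xi,\xi]$ is thus constant on the ellipse $\xi^TD^2f\,\xi=1$. It is also odd, so it vanishes. Hence $f$ is quadratic. Since $\nabla f$ is onto, $\Omega=\mathbb R^2$ and $K$ is a paraboloid.

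Conversely, a paraboloid satisfies the criterion of part 1. For every other $K$ in part 2 there is a defective pair. Near the corresponding boundary point $K$ coincides with the epigraph of $f$, and Lemma 3.3 works in an arbitrarily small neighbourhood. So (B) holds.

For part 3, write $w=\nabla f$. The hyperboloid has
$$\xi^TD^2f\,\xi=\sqrt{1-|w|^2}\,\big(|\xi|^2-(w\cdot\xi)^2\big).$$
On a line perpendicular to $\xi$, the second factor is a non-negative constant and the first is concave.

For further examples, let $a_1,a_2$ be any smooth concave functions on $[-1,1]$ that vanish at $\pm1$ and are positive in between. The equation $f_i''=a_i(f_i')$ with $f_i'(0)=0$ has a solution on all of $\mathbb R$, with $|f_i'|<1$. For $f(x)=f_1(x_1)+f_2(x_2)$ we get $\xi^TD^2f\,\xi=a_1(w_1)\xi_1^2+a_2(w_2)\xi_2^2$, which is concave. $\square$

*Remark* For the hyperboloid the concavity is strict, so the cost $-c$ has a defective pair. By Theorem 1.1(B), the complements of its translates need $\epsilon$-nets of superlinear size. Complements of half-spaces are half-spaces, and have nets of linear size [13]. Hence some range spaces of the hyperboloid cannot be realized by half-spaces in $\mathbb R^3$.

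*Proof of Corollary 1.3* (i) Two balls of radii $s$ and $t$ intersect when $c(x,y)=|x-y|\le s+t$. Place $X=\{(x_1,x_2,0):x_2>0\}$, and let $Y$ leave the first axis in the direction $(0,\cos\omega,\sin\omega)$. If $w=\nabla_xc$, the unit vector from $x$ to $y$ is $(-w,\sqrt{1-|w|^2})$. Its scalar product with the normal $(0,-\sin\omega,\cos\omega)$ of $Y$ gives
$$\frac{x_2\sin\omega}{|x-y|}=\rho(w):=w_2\sin\omega+\sqrt{1-|w|^2}\,\cos\omega .$$
So $y\mapsto w$ is a diffeomorphism onto $\{|w|<1,\ \rho(w)>0\}$, and
$$\xi^TA_x(w)\xi=\frac{|\xi|^2-(w\cdot\xi)^2}{|x-y|}=\frac{\big(|\xi|^2-(w\cdot\xi)^2\big)\,\rho(w)}{x_2\sin\omega}.$$
If $\omega\le\pi/2$, then $\rho$ is concave. The image is then convex, the same holds for $c^T$ by symmetry, and no pair is defective. If $\omega>\pi/2$, then $\rho$ has a positive definite Hessian and every pair is defective. Taking $s_0=t_0$ in Lemma 3.3 makes all radii positive.

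(ii) Use $c=|x-y|^\gamma/\gamma$. For the product rule use $c=\log|x-y|$, and read $\gamma=0$ below. For $x\ne y$ and $\gamma\neq1$ the mixed Hessian is invertible. For a unit vector $\xi$,
$$\xi^TA_x(w)\xi=|w|^\mu\Big(1+(\gamma-2)\frac{(w\cdot\xi)^2}{|w|^2}\Big),\qquad\mu=\frac{\gamma-2}{\gamma-1}.$$
If $\gamma<2$, then $\mu<0$ or $\mu>1$, and this function has positive second derivative along a ray with $w\cdot\xi=0$. If $\gamma>2$, it is positive and unbounded on the line $w\cdot\xi=1$, so it is not concave there. In both cases there is a defective pair, and we again take $s_0=t_0$. $\square$

## 5 Future Work

Closure under vertical translation is used in Claim 2.4, where all visible functions are raised without disturbing their diagram. We expect that the dichotomy holds, at least locally, for smooth non-degenerate three-parameter families without this symmetry, but we have not proved it.

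For convex sets with corners or flat pieces the answer must take a different form, since translates of a bounded polytope have $\epsilon$-nets of linear size [10]. It would be interesting to describe all convex sets in $\mathbb R^3$ whose translates satisfy the locality condition.

## References

1. Alimonti, P., Kann, V.: Some APX-completeness results for cubic graphs. *Theor. Comput. Sci.* **237** (2000)
2. Banik, A., Raman, R., Ray, S.: Geometric optimization parameterized by piercing complexity. arXiv:2609.30829 (2026)
3. Browne, R., Chang, H.-C.: Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219 (2026)
4. de Castro, P.M.M., Mérigot, Q., Thibert, B.: Far-field reflector problem and intersection of paraboloids. *Numer. Math.* **134** (2016)
5. Chan, T.M., Grant, E.: Exact algorithms and APX-hardness results for geometric packing and covering problems. *Comput. Geom.* **47** (2014)
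6. Chan, T.M., Har-Peled, S.: Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.* **48** (2012)
7. Haussler, D., Welzl, E.: Epsilon-nets and simplex range queries. *Discrete Comput. Geom.* **2** (1987)
8. Kim, Y.-H., McCann, R.J.: Continuity, curvature, and the general covariance of optimal transportation. *J. Eur. Math. Soc.* **12** (2010)
9. Kitagawa, J., Mérigot, Q., Thibert, B.: Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.* **21** (2019)
10. Laue, S.: Geometric set cover and hitting sets for polytopes in $\mathbb R^3$. In: STACS (2008)
11. Loeper, G.: On the regularity of solutions of optimal transportation problems. *Acta Math.* **202** (2009)
12. Ma, X.-N., Trudinger, N.S., Wang, X.-J.: Regularity of potential functions of the optimal transportation problem. *Arch. Ration. Mech. Anal.* **177** (2005)
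13. Matoušek, J., Seidel, R., Welzl, E.: How to net a lot with little: small $\epsilon$-nets for disks and halfspaces. In: Symposium on Computational Geometry (1990)
14. Mustafa, N.H., Ray, S.: Improved results on geometric hitting set problems. *Discrete Comput. Geom.* **44** (2010)
15. Pach, J., Tardos, G.: Tight lower bounds for the size of epsilon-nets. *J. Am. Math. Soc.* **26** (2013)
16. Pyrga, E., Ray, S.: New existence proofs for $\epsilon$-nets. In: Symposium on Computational Geometry (2008)
17. Raman, R., Ray, S.: Constructing planar support for non-piercing regions. *Discrete Comput. Geom.* **64** (2020)
18. Raman, R., Singh, K.: On supports for graphs of bounded genus. arXiv:2503.21287 (2025)
19. Rockafellar, R.T.: *Convex Analysis*. Princeton University Press (1970)
20. Shelley, A., Tartakovsky, D.: Union of translates of a convex body. arXiv:2610.25841 (2026)
21. Trudinger, N.S., Wang, X.-J.: On strict convexity and continuous differentiability of potential functions in optimal transportation. *Arch. Ration. Mech. Anal.* **192** (2009)
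22. Trudinger, N.S., Wang, X.-J.: On the second boundary value problem for Monge–Ampère type equations and optimal transportation. *Ann. Sc. Norm. Super. Pisa* **8** (2009)
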